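# A Short Proof of the PTAS for Fair $k$-Min-Sum-Radii in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-min-sum-radii problem, a point set is to be divided into at most $k$ clusters whose radii have the smallest possible sum. Drexler, Hennes, Lahiri, Schmidt and Wargalla presented a PTAS for constant $k$ in Euclidean spaces of any dimension. It covers all mergeable constraints, among them the common notions of group fairness.

We give a short, self-contained proof of their theorem. It rests on one lemma about a point that repeatedly steps toward the input point farthest from it. The algorithm guesses no radii, computes no minimum enclosing balls and needs no approximation for constrained $k$-center. It runs in time $(k/\varepsilon)^{O(k)}(dn+\tau)$, where $\tau$ is the time for one feasibility test.

## 1 Introduction

The *$k$-min-sum-radii* problem ($k$-MSR) is a relative of $k$-center in which every cluster pays for its radius, and not just the largest one. In its fair versions the points have colors, and the mix of colors in each cluster is restricted. *Exact fairness*, for example, asks each cluster to have the same color proportions as the whole input. If two disjoint clusters meet this requirement, so does their union. Constraints with this property are called *mergeable*. Other examples are lower bounds on cluster sizes and prescribed ranges for the share of each color.

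Drexler et al. [8, Theorem 1] give a $(1+\varepsilon)$-approximation for $k$-MSR with mergeable constraints on $n$ points in $\mathbb R^d$. Their running time is $d\cdot\operatorname{poly}(n)\cdot f(k,\varepsilon)$ if $k$-center under the same constraint has a polynomial-time constant-factor approximation. Otherwise it is $d\cdot n^{\operatorname{poly}(k,1/\varepsilon)}\cdot f(k,\varepsilon)$.

Their proof has three stages. An optimal solution is first transformed into a covering by well-separated balls of balanced sizes. The radii of these balls are then guessed, using either $k$-center or coresets. Finally, the balls are reconstructed by growing approximate minimum enclosing balls around selected points.¹

**Our Result.** We prove the theorem without any of these stages. The argument gives the better of the two running times for every mergeable constraint.

> **Theorem 1.** Let $0<\varepsilon<1/2$. Under any mergeable constraint, a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR can be computed deterministically in time $(k/\varepsilon)^{O(k)}(dn+\tau)$, where $\tau$ is the time needed to test whether a given clustering is feasible.

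The analysis in [8] takes $\tau=\operatorname{poly}(n)$. Our bound is then of the form $d\cdot\operatorname{poly}(n)\cdot f(k,\varepsilon)$, so both cases of their theorem follow.

**How We Obtain the Short Proof.** We begin with a single cluster and cut it up with hyperplanes. If no cut splits an optimal cluster, every part is a union of optimal clusters and is therefore feasible.

To find cuts for a part $X$, we let a point take small steps, each toward the point of $X$ currently farthest from it. At each step we try evenly spaced hyperplanes orthogonal to the direction of the step. Suppose that every resulting cut splits an optimal cluster. We show that the walk then passes through the center of a ball that encloses $X$ and costs hardly more than the optimal clusters in $X$ together. Thus a part can either be cut safely or does not need to be cut.

**Further Related Work.** The ingredients of the proof are known. The scheme of keeping a set or cutting it at a threshold is that of Grandoni, Gupta and Yadav [12], who use it to approximate the sum of *diameters* under mergeable constraints. The weighted center in our lemma, and the one-dimensional inequality it satisfies, come from the circle covering theorem of Goodman and Goodman [11].

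Closest to our lemma is the Split Lemma of da Fonseca and Gerard [9], which extends an argument of Abrahamsen et al. [1] for two clusters. Using the inequality from [11], they show that a clustering that is cheaper than the minimum enclosing ball can be separated by a hyperplane orthogonal to one of that ball's support directions. Our lemma is an approximate counterpart of this statement (our comparison is with this lemma only).

What we add is to take the directions from a walk. This removes the exact ball and its optimality conditions from the argument. Together with the spacing of the hyperplanes, it also makes the number of cuts independent of $n$ and $d$, with no appeal to coresets. The walk is a fixed-step variant of the enclosing-ball iteration of Bădoiu and Clarkson [2], and we analyze it with the usual perceptron potential. None of the results just mentioned is used as a black box.

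For Euclidean $k$-MSR without constraints, a randomized approximation scheme was given by Bandyapadhyay, Lochet and Saurabh [4]. For mergeable constraints in general metrics, the parameterized approximation factors $6+\varepsilon$ [6], $4+\varepsilon$ [3], $8/3+\varepsilon$ [10] and $2+\varepsilon$ [12] have been obtained. Banerjee et al. [5] give an approximation scheme for bounded doubling dimension. The study of fair clustering in the above sense goes back to Chierichetti et al. [7].

**Preliminaries.** Let $P$ consist of $n$ points in $\mathbb R^d$. We write $\mathrm B(c,r)$ for the closed ball with center $c\in\mathbb R^d$ and radius $r$. For nonempty $X\subseteq P$, let $\mathrm{MB}(X)$ be the minimum enclosing ball of $X$ and $\operatorname{cost}(X)$ its radius. A *$k$-clustering* $\mathscr C$ of $X$ is a partition of $X$ into at most $k$ nonempty clusters, and $\operatorname{cost}(\mathscr C)=\sum_{C\in\mathscr C}\operatorname{cost}(C)$. It is *feasible* if its clusters satisfy the constraint. We seek a cheapest feasible $k$-clustering of $P$.

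A *coarsening* of $\mathscr C$ is a partition of $X$ whose parts are unions of clusters of $\mathscr C$. By mergeability, coarsenings of feasible clusterings are feasible. In particular, the instance has a solution exactly if $\{P\}$ is feasible, which we assume.

A *cut* of $X$ is a partition of $X$ into two nonempty sides. It *splits* a cluster that meets both sides. Arithmetic on real numbers, including square roots, takes unit time.

¹ In the arXiv version of [8], the proof of Lemma 4, item 1(c), uses that a $(1+\varepsilon)$-approximate minimum enclosing ball of a set $S\subseteq\mathrm B(c,r)$ lies in $\mathrm B(c,(1+\varepsilon)r)$. This inclusion can fail for small $\varepsilon$: the set $S=\{(1,0),(0,1)\}$ lies in the unit disk, but its minimum enclosing ball contains $(1,1)$. Our proof does not rely on it.

## 2 Cutting under Mergeable Constraints

Fix $k$ and $\varepsilon$, and set $N=\lceil 8k/\varepsilon\rceil$. Ties are broken by a fixed order on $P$, so the output of the following procedure depends only on $X$.

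> **Algorithm 1: Walk**
>
> **Input:** A nonempty set $X\subseteq P$
> **Output:** A list of cuts of $X$, and the radius $\rho(X)$ of a ball enclosing $X$
>
> 1. Let $y_0$ be the first point of $X$. Set $D=\max_{x\in X}\|x-y_0\|$ and $\delta=D/N$.
> 2. If $D=0$, return no cuts and $\rho(X)=0$.
> 3. For $t=0,\dots,4N^2-1$:
>    - Let $p_t$ be a point of $X$ farthest from $y_t$. Set $\rho_t=\|p_t-y_t\|$ and $u_t=(p_t-y_t)/\rho_t$.
>    - For each multiple $g$ of $\delta$ in $[-D,D]$, let $Y=\{x\in X:\langle x-y_0,u_t\rangle\le g\}$. Record $\{Y,X\setminus Y\}$ if both sides are nonempty.
>    - Set $y_{t+1}=y_t+\delta u_t$.
> 4. Return the recorded cuts and $\rho(X)=\min_t\rho_t$.

Each ball $\mathrm B(y_t,\rho_t)$ encloses $X$, and $X$ contains two points at distance $D$. Hence
$$\rho_t\ \ge\ \operatorname{cost}(X)\ \ge\ D/2 \qquad\text{for all } t. \tag{1}$$
In particular, the unit vectors $u_t$ are well defined, and $\rho(X)\ge\operatorname{cost}(X)$.

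### 2.1 The Main Lemma

The following lemma contains all the geometry we need. Its proof first finds a point $z$ that is close to every $p_t$ when measured along $u_t$. It then shows that the walk approaches $z$ as long as its ball is too large.

> **Lemma 2.** Let $\mathscr C=\{C_1,\dots,C_m\}$ be a $k$-clustering of $X$. If every cut returned by $\mathrm{Walk}(X)$ splits a cluster of $\mathscr C$, then $\rho(X)\le(1+\varepsilon)\operatorname{cost}(\mathscr C)$.

*Proof.* We may assume that $D>0$ and that $y_0$ is the origin. Write $\rho=\rho(X)$ and $\mathrm{MB}(C_i)=\mathrm B(c_i,r_i)$, and define
$$w_i=r_i+\delta,\qquad W=\sum_{i}w_i,\qquad z=\frac1W\sum_i w_ic_i .$$
Since $C_i\subseteq \mathrm B(0,D)$, we have $r_i\le D$ and $\|c_i\|\le D+r_i\le 2D$. Thus $\|z\|\le 2D$.

**1. For every $t$ we have $\langle p_t-z,u_t\rangle\le W$.**

Call $\langle x,u_t\rangle$ the *height* of $x$. Let $b$ be the height of $p_t$ and $a_i$ the height of $c_i$, so that the heights of $C_i$ lie in $[a_i-r_i,a_i+r_i]$. Number the clusters so that $a_1+r_1\ge\dots\ge a_m+r_m$.

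Fix $i$, take any $s\in[a_i+w_i,\,b)$, and round it down to a multiple $g$ of $\delta$. Then $a_i+r_i<g<b$. So $C_i,\dots,C_m$ lie below height $g$, while $p_t$ lies above it. In particular, $|g|\le D$ and the cut at $g$ is recorded. This cut splits some cluster $C_j$, and necessarily $j<i$. It follows that $|g-a_j|\le r_j$, and so $|s-a_j|\le w_j$.

The intervals $[a_j-w_j,a_j+w_j]$ with $j<i$ therefore cover $[a_i+w_i,\,b)$. Comparing lengths gives
$$b-a_i\le w_i+2\sum_{j<i}w_j ,$$
which also holds if $[a_i+w_i,\,b)$ is empty. Multiplying by $w_i$ and summing over $i$, we obtain
$$W\,\langle p_t-z,u_t\rangle=\sum_i w_i(b-a_i)\le\sum_i w_i^2+2\sum_{i}\sum_{j<i}w_iw_j=W^2 .$$

**2. We have $\rho\le W+\delta$.**

Suppose not. By step 1, every $t$ then satisfies $\langle z-y_t,u_t\rangle=\rho_t-\langle p_t-z,u_t\rangle>\delta$, and hence
$$\|z-y_{t+1}\|^2=\|z-y_t\|^2-2\delta\langle z-y_t,u_t\rangle+\delta^2<\|z-y_t\|^2-\delta^2 .$$
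Over the whole walk, the squared distance to $z$ drops by more than $4N^2\delta^2=4D^2$. This is impossible, because it starts at $\|z\|^2\le4D^2$.

**3. Conclusion.**

By (1), $\delta=D/N\le \varepsilon\rho/(4k)$. Step 2 now yields
$$\rho\le\operatorname{cost}(\mathscr C)+(k+1)\delta\le\operatorname{cost}(\mathscr C)+\frac{\varepsilon}{2}\rho .$$
Thus $\rho\le\operatorname{cost}(\mathscr C)/(1-\varepsilon/2)\le(1+\varepsilon)\operatorname{cost}(\mathscr C)$. ∎

### 2.2 The Main Theorem

It remains to try all sequences of at most $k-1$ cuts. For a partition $\mathscr D$ of $P$, put $\rho(\mathscr D)=\sum_{X\in\mathscr D}\rho(X)$.

> **Algorithm 2: Search**
>
> **Input:** The set $P$ and a feasibility test
> **Output:** A feasible $k$-clustering of $P$
>
> 1. Let the list $L_1$ consist of the partition $\{P\}$.
> 2. For $j=1,\dots,k-1$, form $L_{j+1}$ as follows. For every $\mathscr D\in L_j$, every part $X\in\mathscr D$ and every cut returned by $\mathrm{Walk}(X)$, list the partition obtained from $\mathscr D$ by replacing $X$ with the two sides of the cut.
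> 3. Among the feasible partitions in $L_1,\dots,L_k$, return one that minimizes $\rho$.

*Proof of Theorem 1.* Let $\mathscr C^*$ be an optimal feasible $k$-clustering. At least one coarsening of $\mathscr C^*$ is listed, namely $\{P\}$. Let $\mathscr D$ be a listed coarsening with the largest number of parts. It is feasible by mergeability.

Consider a part $X\in\mathscr D$. The clusters of $\mathscr C^*$ inside $X$ form a $k$-clustering $\mathscr C^*_X$ of $X$. Suppose that some cut returned by $\mathrm{Walk}(X)$ splits none of them. Applying it to $\mathscr D$ gives a coarsening of $\mathscr C^*$ with one more part. Like every coarsening of $\mathscr C^*$, it has at most $k$ parts, so it is listed too. This contradicts the choice of $\mathscr D$.

Lemma 2 therefore applies to every part of $\mathscr D$, and the output $\mathscr A$ satisfies
$$\operatorname{cost}(\mathscr A)\le\rho(\mathscr A)\le\rho(\mathscr D)\le(1+\varepsilon)\sum_{X\in\mathscr D}\operatorname{cost}(\mathscr C^*_X)=(1+\varepsilon)\operatorname{cost}(\mathscr C^*).$$

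We turn to the running time. One call to Walk returns at most $M=4N^2(2N+1)=O(k^3/\varepsilon^3)$ cuts and takes time $O(Mdn)$. Since $|L_{j+1}|\le kM\,|L_j|$, at most $k(kM)^{k-1}$ partitions are listed. Each requires one feasibility test, and time $O(kMdn)$ to run Walk on its parts and write down its successors. The total is $(k/\varepsilon)^{O(k)}(dn+\tau)$. ∎
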